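# A Spectral Limit on the Savings from Abstraction and Factoring in Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic can be computed by searching a simplified model of a problem, but that search must be paid for. Valtorta, and later Hansson, Mayer and Valtorta, showed that it does not pay for $A^\star$ when the model is obtained by deleting constraints. Their argument fails once states are merged or the model is factored into additive subproblems. They left open the conditions under which factoring is cost effective.

We prove a limit that survives both transformations, nested to any depth. It applies to every admissible algorithm that learns the models by expanding nodes and relies only on the consistency of the heuristics they supply. Consider near-Ramanujan graphs of fixed degree with $N$ states, which include almost all regular graphs, and any hierarchy of $N^{o(1)}$ searched models fixed before the instance is drawn. Almost all instances need $N^{1/3-o(1)}$ expansions. They need $N^{1/2-o(1)}$, which is what blind bidirectional search achieves, if the search is unidirectional or the hierarchy is a chain. Both exponents are attained on near-Ramanujan graphs of slowly growing degree. For the $n\times n\times n$ Rubik's Cube we prove, without complexity assumptions, that every hierarchy of searched pattern abstractions needs $2^{\Omega(n^2)}$ expansions on almost every position, however many models it has and however it divides the costs.

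## 1 Introduction

We give a lower bound on the cost of hierarchical heuristic search that covers the transformations left open by Valtorta [2] and by Hansson, Mayer and Valtorta [1]. This section compares the old and new results informally. As in those papers, cost is the total number of node expansions, including those spent on computing heuristics.

Let $P'$ be obtained from $P$ by deleting constraints, and let $P''$ be a further relaxation that can be solved without search. The earlier result [1] is

$$A^\star(P\leftarrow P'\leftarrow P'')\ \preceq\ A^\star(P\leftarrow P''),\tag{1}$$

that is, using $P''$ directly largely dominates using it to guide a search of $P'$. The proof charges each state saved in $P$ to the same state in $P'$.

This accounting breaks down when one abstract state stands for many base states. Hierarchical $A^\star$ [3], pattern databases [4] and additive abstractions [5] all exploit that fact. The last section of [1] asks for conditions under which searching the factors of a relaxed problem is cost effective, and conditions under which it is not.

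We answer the second question with a condition on the base problem alone. Suppose its states can be *scrambled* by a random move of cost at most $\ell$ whose second singular value is at most $\lambda$. Let $d$ be the optimal solution cost, and let $h$ be the heuristic obtained by using directly the models that need no search. The new result (Theorem 1) says roughly that, for any hierarchy fixed in advance,

$$\text{solving typical instances with much fewer than }\lambda^{-2}\text{ expansions requires }\ d\lesssim h+3\ell.\tag{2}$$

The constant 3 becomes 2 if the search is unidirectional or the hierarchy is a chain. The error terms depend on the number of models but not on their depth.

In words, all the searching done in a hierarchy improves on the direct heuristic by at most three scrambles. When every model has to be searched, we obtain the following consequences.

- In permutation puzzles with pattern abstractions, a version of (2) holds for every instance, with no limit on the number of models (Theorem 2).
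- On near-Ramanujan graphs of fixed degree, with $N^{o(1)}$ models, the cost on almost all instances is at least $N^{1/3-o(1)}$. For unidirectional search and for chains it is at least $N^{1/2-o(1)}$ (Theorem 3). Both exponents are attained when the degree may grow slowly (Theorem 4).
- On the $n\times n\times n$ Cube, the cost on almost all instances is $2^{\Omega(n^2)}$, a fixed power of the number of states. This holds for all pattern hierarchies, and for arbitrary hierarchies of up to $2^{n^{1/4}}$ models (Theorem 5).

Several earlier results are close to ours. Holte et al. [3] showed that a state surely expanded by blind search must be expanded either itself or through its abstract image. That gives no count, since one image may serve exponentially many states. Korf [7] conjectured an inverse relation between table size and search time. It has been tested experimentally [8], and predictive models have been extended to additive tables [9]. Helmert and Röger [10] proved exponential bounds for $A^\star$ with almost perfect heuristics in particular planning domains. The optimality theorems of [11, 12, 13] take the heuristic as given and free, and we borrow their device of adding an unseen shortcut. Finally, our use of expansion descends from the theorems that expanders embed badly in $\ell_1$ [14] and in low-dimensional normed spaces [15]. Those concern one fixed embedding, whereas a hierarchical search explores large models partially and differently for each instance. We know of no earlier bound on total expansions that covers merging, factoring and unbounded depth together.

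Section 2 gives definitions and Section 3 an example. Section 4 proves the general theorems, and Section 5 applies them. Section 6 discusses what they do and do not imply.

## 2 Background

### 2.1 State-Space Search

A *model* is a finite directed graph with nonnegative arc costs. The *base problem* is a model with state set $S$ and shortest-path distance $d$. An *instance* is a start and a goal $(s,t)\in S^2$. Given a distribution $\mu$ on $S$, a *random instance* has $s$ and $t$ drawn independently from $\mu$.

### 2.2 Hierarchies of Models

A *hierarchy* is a rooted tree of $k$ models whose root is the base problem. Model $v$ has distance $d_v$. Each child $u$ of $v$ comes with a map $\psi_u$ from the states of $v$ to its own states. The children of $v$ are covered by sets called *families*, which may overlap. For every family $F$ and every arc $(a,b)$ of $v$ we require

$$\sum_{u\in F}d_u(\psi_ua,\psi_ub)\le \operatorname{cost}(a,b).\tag{3}$$

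Thus each family supplies a consistent additive heuristic, and one may take the maximum over families. Constraint deletion, merging of states, factoring and cost partitioning all satisfy (3). A hierarchy is a *chain* if each model has at most one child.

Composing the maps gives each base state an image in every model. For base states $x,y$, we write $d_v(x,y)$ for the distance between their images in $v$. Summing (3) along a path gives

$$\sum_{u\in F}d_u(x,y)\le d_v(x,y)\qquad\text{for each family $F$ of $v$.}\tag{4}$$

A *class* of $v$ is the nonempty set of all base states with a given image. Each class of a child is a union of classes of its parent.

Some leaves may be *solved*, meaning that their distances are available without search, like those of $P''$ in (1). Put $h_v=d_v$ for a solved model. For any other model put $h_v=\max_F\sum_{u\in F}h_u$, which is $0$ at a leaf. The *direct heuristic* $h$ is $h_v$ at the root. If no model is solved, then $h=0$.

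### 2.3 Search Algorithms

An algorithm is given the instance, the tree, the state sets, the maps, the families and the solved models. It learns the remaining arcs by *expansions*. A forward expansion lists the arcs leaving a state, with their costs, and a backward expansion lists those entering it. Any state of any model may be expanded at any time, and all other computation is free. We write $\operatorname{cost}(s,t)$ for the total number of expansions.

An algorithm is *admissible* if it is deterministic and returns an optimal solution on every hierarchy that satisfies (3) and agrees with the data it was given. It is *unidirectional* if it makes only forward expansions. Hierarchical $A^\star$, Switchback [6], $A^\star$ with additive pattern databases, and the usual optimal bidirectional searches with these heuristics are all admissible in this sense.

### 2.4 Scramblers

Let $Q$ be a Markov kernel on $S$ with stationary distribution $\mu$, and write $(Qf)(x)=\sum_yQ(x,y)f(y)$. We say that $Q$ has *contraction* $\lambda\in(0,1]$ if $\|Qf\|\le\lambda\|f\|$ in $L^2(\mu)$ for every $f$ of mean zero.

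> An *$(\ell,\lambda)$-scrambler* is a kernel with contraction $\lambda$ such that $d(x,y)\le\ell$ and $d(y,x)\le\ell$ whenever $Q(x,y)>0$.

A scrambler need not be reversible, and need not come from an ordinary random walk.

## 3 A Motivating Example

Take $p$ copies of a bounded-degree expander with $q$ states, and let each operator make one move in one copy. Blind search of this product typically takes $q^{\Omega(p)}$ expansions. The distances in the $p$ factors add up to an exact heuristic, however, and can be tabulated with $pq$ expansions. Here factoring gives a superpolynomial saving.

The $n\times n\times n$ Rubik's Cube looks similar. Most of its stickers fall into about $n^2/4$ clusters of 24, and each cluster can be rearranged without disturbing the others. The difference is that a slice turn acts on many clusters at once, so its cost must be shared among the factors. One might hope to recover the loss by using larger factors, searching them only in part, guiding those searches by factors of their own, and choosing the division of costs to suit the position.

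We will show that no such design gives a superpolynomial saving. The reason is that a small fraction of the moves in a typical solution suffices to scramble the Cube as far as any small model can tell.

## 4 The Limitations of Factoring

We first show how a pair of walks bounds what an algorithm has proved. Call some of the unsolved models *fine*, in such a way that the parent of a fine model is fine. A *border* model is one that is not fine and either is the root or has a fine parent.

**Lemma 1.** *Run an admissible algorithm on $(s,t)$. Let $x_0,\dots,x_p$ and $y_0,\dots,y_p$ be base states. Suppose each fine or border model $v$ is given indices $i_v,j_v\in\{0,\dots,p\}$ and a number $\theta_v\ge0$ such that:*

1. *if $v$ is fine, then $i_v\le i_u$ and $j_v\le j_u$ for each child $u$, and $\sum_{u\in F}\theta_u\le\theta_v$ for each family $F$;*
2. *if $v$ is fine, then the algorithm did not expand the image of $x_{i_v}$ in $v$, nor, unless it is unidirectional, that of $y_{j_v}$;*
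3. *if $v$ is a border model, then $d_v(x_{i_v},y_{j_v})\le\theta_v$.*

*Then*
$$d(s,t)\le d(s,x_0)+\sum_{r=1}^{p}\big[d(x_{r-1},x_r)+d(y_r,y_{r-1})\big]+\theta_{\rm root}+d(y_0,t).$$

*Proof.* We modify the fine models, children before parents, and write $d'_v$ for the new distances. In a fine model $v$, add an arc from the image of $x_{i_v}$ to the image of $y_{j_v}$ with cost
$$\max_F\sum_{u\in F}d'_u(x_{i_v},y_{j_v}).$$
Omit the arc if this is infinite. The new arc satisfies (3) by construction. The old arcs still satisfy it, because distances have only decreased.

By condition 2, no expansion made by the algorithm reveals a new arc. The algorithm therefore returns the same solution on the modified hierarchy. Since it is admissible, $d'(s,t)=d(s,t)$.

Define
$$L_v(i,j)=\sum_{r>i}d_v(x_{r-1},x_r)+\sum_{r>j}d_v(y_r,y_{r-1}).$$
We claim that every fine or border model $v$ satisfies
$$d'_v(x_i,y_j)\le L_v(i,j)+\theta_v\qquad(i\le i_v,\ j\le j_v).\tag{5}$$

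By the triangle inequality it suffices to treat $i=i_v$, $j=j_v$. For a border model, (5) then follows from condition 3. For a fine model, use the new arc, induction on its children, inequality (4) and condition 1:
$$d'_v(x_{i_v},y_{j_v})\le\max_F\sum_{u\in F}\big[L_u(i_v,j_v)+\theta_u\big]\le L_v(i_v,j_v)+\theta_v .$$

Apply (5) at the root with $i=j=0$, and use the triangle inequality once more. $\square$

The same two walks serve every model, and each step is paid for only once. This is why the depth of the hierarchy does not appear in the bound.

The next two lemmas are standard facts about expanders. The second goes back to [16].

**Lemma 2.** *Let $R$ have contraction $\lambda$, and fix a partition of $S$. For each $x$, let $U_x$ be a union of at most $j$ parts. Then*
$$\mathbb E_{x\sim\mu}\,|R(x,U_x)-\mu(U_x)|\le\lambda\sqrt j .$$

*Proof.* For a part $C$, put $f_C=1_C-\mu(C)$. By Cauchy–Schwarz,
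$$|R(x,U_x)-\mu(U_x)|\le\sqrt j\,\Big(\sum_C(Rf_C)(x)^2\Big)^{1/2}.$$
The inner sum has expectation at most $\lambda^2\sum_C\mu(C)=\lambda^2$. Apply Jensen's inequality. $\square$

**Lemma 3.** *A stationary Markov chain with contraction $1/2$ avoids a set of measure at least $\beta$ at $M+1$ consecutive times with probability at most $e^{-3\beta M/8}$.*

*Proof.* Let $R$ be the kernel, and let $\Pi$ be multiplication by the indicator of the complement of the set. If $f=\Pi f$, then $(\mathbb Ef)^2\le(1-\beta)\|f\|^2$. Hence
$$\|Rf\|^2\le(\mathbb Ef)^2+\tfrac14\big(\|f\|^2-(\mathbb Ef)^2\big)\le(1-\tfrac34\beta)\|f\|^2 .$$
The probability in question is $\mathbb E[(\Pi R)^M\Pi 1]\le(1-\frac34\beta)^{M/2}$. $\square$

**Theorem 1.** *Let $\mu$ have an $(\ell,\lambda)$-scrambler $Q$ and an $(\ell_0,\frac12)$-scrambler $Q_0$. Fix a hierarchy of $k$ models, an admissible algorithm, and $0<\eta\le1$. Put*
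$$M=\Big\lceil\frac{22}{\eta}\ln\frac{8k}{\eta}\Big\rceil,\qquad T=\Big(\frac{\eta}{32kM\lambda}\Big)^2 .$$
*Let $\kappa=2$ if the algorithm is unidirectional or the hierarchy is a chain, and $\kappa=3$ otherwise. Then for a random instance and every $z\ge0$,*
$$\Pr\big[\operatorname{cost}(s,t)\le T\ \text{ and }\ d(s,t)>z+(\kappa+\eta)\ell+4M\ell_0\big]\ \le\ \eta+\Pr[h(s,t)>z].$$

*Proof.* Put $K=(\eta/8\lambda)^2$. Call a class *heavy* if its measure is at least $1/K$, and *light* otherwise. Each model has at most $K$ heavy classes. A base state is light in $v$ if its class is light. A state that is light in a child is also light in the parent.

An unsolved model is *fine* if its light states have measure at least $\eta/8$, and *coarse* otherwise. The parent of a fine model is fine, as Lemma 1 requires.

*Step 1: coarse models have many close pairs.* For each model $v$, let $w_v=\mathbb E\,d_v(Z,Z')$, where $Z\sim\mu$ and $Z'\sim Q(Z,\cdot)$. By (4), $\sum_{u\in F}w_u\le w_v$ for each family of $v$. Also $w_{\rm root}\le\ell$.

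Let $u$ be coarse. Let $U_x$ be the set of states $y$ that lie in a heavy class of $u$ and satisfy $d_u(x,y)\le(1+\eta)w_u$. This is a union of at most $K$ classes. By Markov's inequality, and because $Z'\sim\mu$,
$$\mathbb E\,Q(Z,U_Z)\ge\frac{\eta}{1+\eta}-\frac\eta8\ge\frac{3\eta}8 .$$
Since $\lambda\sqrt K=\eta/8$, Lemma 2 gives
$$(\mu\times\mu)\{(x,y):d_u(x,y)\le(1+\eta)w_u\}\ge\eta/4.\tag{6}$$

*Step 2: the walks.* Draw $X_0\sim Q(s,\cdot)$. Draw $Y_0\sim Q(t,\cdot)$ independently, or put $Y_0=t$ if the algorithm is unidirectional. Extend each by $2M$ independent steps of $Q_0$. Then $(X_i,Y_i)$ is a stationary chain for $\mu\times\mu$. Its kernel $Q_0\otimes Q_0$ has contraction $1/2$.

Consider four events.

- (a) For each fine $v$, each walk visits a state that is light in $v$ at some time in $[0,M]$.
- (b) For each coarse $u$, some $i\in[M,2M]$ has $d_u(X_i,Y_i)\le(1+\eta)w_u$.
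- (c) For each fine $v$ and each $i\le M$, if $X_i$ is light in $v$ then its image in $v$ was not expanded. The same holds for $Y_i$, unless the algorithm is unidirectional.
- (d) $h(X_{2M},Y_{2M})\le z$.

By Lemma 3 and (6), the probability that (a) or (b) fails is at most $2ke^{-3\eta M/64}\le\eta/4$. Event (d) fails with probability $\Pr[h(s,t)>z]$.

For (c), fix $v$, $i$ and $t$. If $\operatorname{cost}(s,t)\le T$, let $U_s$ be the union of the light classes of $v$ whose images were expanded. Otherwise let $U_s$ be empty. Then $\mu(U_s)\le T/K$. Given $s$, the state $X_i$ is drawn from the kernel $QQ_0^i$, which has contraction $\lambda$. By Lemma 2,
$$\Pr[X_i\in U_s]\le T/K+\lambda\sqrt T\le2\lambda\sqrt T=\frac{\eta}{16kM}.$$
The second inequality holds because $T/K=1/(16k^2M^2)$ and $M\eta\ge2$. The argument for $Y_i$ is symmetric. There are at most $2k(M+1)\le4kM$ cases. So the probability that $\operatorname{cost}(s,t)\le T$ and (c) fails is at most $\eta/4$.

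*Step 3: applying Lemma 1.* Suppose (a)–(d) hold. Choose the indices as follows.

- For a fine $v$, let $i_v$ and $j_v$ be the first times at which the two walks are light in $v$.
- For a coarse border model, let both indices be a time given by (b).
- For a solved border model, let both indices be $2M$.

Put $\theta_v=(1+\eta)w_v+h_v(X_{2M},Y_{2M})$. The indices do not decrease from parent to child, because light sets shrink and border indices are at least $M$. The other conditions of Lemma 1 follow from (b), (c) and the definitions of $w_v$ and $h_v$. Hence
$$d(s,t)\le\ell+4M\ell_0+(1+\eta)\ell+z+d(Y_0,t).$$
The last term is at most $\ell$, and is zero for a unidirectional algorithm. This proves the theorem except for bidirectional search of a chain.

*Step 4: chains.* A chain has at most one border model. If there is none, or if it is solved, use $\theta_v=h_v(X_{2M},Y_{2M})$ in Step 3. This removes the term $(1+\eta)\ell$.

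Otherwise the border model $u$ is coarse. Put $R=QQ_0^M$. Given $(s,t)$, couple the two walks, keeping the law of each, so that $X_M$ and $Y_M$ lie in the same class of $u$ with probability $\sum_C\min(R(s,C),R(t,C))$. This sum is at least
$$\sum_{C\text{ heavy}}\Big[\mu(C)-\big(\mu(C)-R(s,C)\big)_+-\big(\mu(C)-R(t,C)\big)_+\Big].$$
By Lemma 2 its expectation is at least $1-3\eta/8$.

The bounds for (a) and (c) involved one walk at a time, so they still hold. When (a) and (c) hold and the classes agree, apply Lemma 1 with $i_u=j_u=M$ and every $\theta_v=0$. It gives $d(s,t)\le2\ell+4M\ell_0$. The total failure probability is at most $\eta/4+\eta/4+3\eta/8<\eta$. $\square$

Only expansions in fine models were used in this proof. A fine model has more than $\eta K/8\ge T$ classes. The theorem therefore remains true if complete tables for all models with at most $T$ states are supplied free of charge.

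**Corollary 1.** *There is an absolute constant $C$ with the following property. Let the base problem be a connected undirected graph with unit costs, whose lazy random walk has stationary distribution $\mu$ and spectral gap $\gamma$. Fix a hierarchy of $k$ models, none solved, an admissible algorithm, and $D>0$. Then*
$$\Pr\big[d(s,t)\ge D\ \text{ and }\ \operatorname{cost}(s,t)<e^{\gamma D/4}/(2k)^C\big]\le0.01 .$$

*Proof.* Taking $\ell$ lazy steps is an $(\ell,e^{-\gamma\ell})$-scrambler. Let $\eta=0.01$, $\ell=\lfloor D/8\rfloor$ and $\ell_0=\lceil1/\gamma\rceil$, so that $M=O(\log 2k)$. If $4M\ell_0\le D/2$, apply Theorem 1 with $z=0$. Otherwise $\gamma D<16M$, and the stated threshold is at most 1 for large $C$. At least one expansion is needed whenever $s\ne t$. $\square$

Theorem 1 needs the hierarchy to be fixed before the instance. Otherwise the map $x\mapsto d(x,t)$ would give a small and perfect model. For the abstractions used in pattern databases, this restriction can be removed.

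A *permutation puzzle* is a base problem whose operators are unit-cost permutations of $S$, closed under inversion and generating a transitive group. We take $\mu$ uniform. A *word scrambler* applies a random word of at most $\ell$ operators, chosen independently of the state. In a *pattern hierarchy*, every operator maps classes to classes in every model. This is the case when an abstraction makes some of the pieces indistinguishable. The abstract arcs and costs may be anything that satisfies (3).

**Theorem 2.** *Let a permutation puzzle have an $(\ell,\lambda)$ word scrambler. For every pattern hierarchy with no solved model, every admissible algorithm, and every instance with $d(s,t)>6\ell$,*
$$\operatorname{cost}(s,t)\ge\frac1{5\lambda}.$$

*Proof.* The group permutes the classes of $v$ transitively, so they have equal size. Let $n_v$ be their number. The scrambler $Q$ induces a doubly stochastic matrix on these classes. Its difference from the matrix with all entries $1/n_v$ has operator norm at most $\lambda$. Looking at one row, we get for every $x$
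$$\sum_C\big(Q(x,C)-1/n_v\big)^2\le\lambda^2.\tag{7}$$

Call $v$ fine if $n_v>1/(4\lambda^2)$. By (7), each class of a fine model has probability at most $4\lambda^2+\lambda\le5\lambda$ under $Q(s,\cdot)$.

Suppose that $\operatorname{cost}(s,t)<1/(5\lambda)$. By a union bound, some $x$ with $Q(s,x)>0$ has an unexpanded image in every fine model. Choose $y$ with $Q(t,y)>0$ in the same way.

Let $X\sim Q(x,\cdot)$ and $Y\sim Q(y,\cdot)$, and put
$$\theta_v=2\,\mathbb E\,d_v(x,X)+2\,\mathbb E\,d_v(Y,y).$$
By (4) these numbers satisfy the family inequalities, and $\theta_{\rm root}\le4\ell$.

In a border model $u$, inequality (7) shows that the class of $X$ is within total variation distance $\frac12\lambda\sqrt{n_u}\le\frac14$ of uniform. The same holds for $Y$. So $X$ and $Y$ can be coupled to share a class with probability at least $1/2$. On that event, $d_u(x,y)\le d_u(x,X)+d_u(Y,y)$. Taking expectations gives $d_u(x,y)\le\theta_u$.

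Lemma 1 with $p=0$ now gives $d(s,t)\le6\ell$, a contradiction. $\square$

## 5 Two Applications

### 5.1 Near-Ramanujan Graphs

Consider $(b+1)$-regular undirected graphs with $N$ states and unit costs, where $b\ge2$ and $D=\log_bN\to\infty$. Let $\mu$ be uniform. We call the family *near-Ramanujan* if all adjacency eigenvalues but the largest have absolute value at most $\rho+b/\rho$, where $\sqrt b\le\rho=b^{1/2+o(1)}$.

For fixed $b$, this is the bound $2\sqrt b+o(1)$. Friedman [17] proved that a random regular graph satisfies it with probability tending to one. So do the non-bipartite Cayley graphs of [18], which have many natural quotients.

**Theorem 3.** *On a near-Ramanujan family, fix hierarchies of $k=2^{o(D)}$ models, none solved. Every admissible algorithm makes at least $N^{1/\kappa-o(1)}$ expansions on all but a vanishing fraction of instances, with $\kappa$ as in Theorem 1. Blind bidirectional search makes at most $N^{1/2+o(1)}$ on all but a vanishing fraction.*

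*Proof.* We scramble by non-backtracking walks, whose spectrum is well known (see [19]). The matrices counting such walks satisfy
$$A_2=A_1^2-(b+1)I,\qquad A_{\ell+1}=A_1A_\ell-bA_{\ell-1}\quad(\ell\ge2).$$
Let $\sigma$ be a nontrivial eigenvalue of $A_1$. The roots $z_1,z_2$ of $z^2-\sigma z+b$ have modulus at most $\rho$. The corresponding eigenvalue of $A_\ell$ is $u_\ell-u_{\ell-2}$, where $u_\ell=\sum_{i=0}^\ell z_1^iz_2^{\ell-i}$.

The non-backtracking walk of length $\ell$ therefore has contraction $2(\ell+1)(\rho/b)^\ell$, whenever this is at most 1. For $\ell=\lfloor\alpha D\rfloor$ with $\alpha>0$ fixed, the contraction is $N^{-\alpha/2+o(1)}$. For a suitable constant $\ell_0$ it is at most $1/2$.

Almost all instances have $d(s,t)=(1+o(1))D$. The lower bound follows by counting the states in a ball. For the upper bound, take $\alpha>1$ and apply Lemma 2 to the partition into single states, with $U_x$ the set of states farther than $\ell$ from $x$. This gives the claim about blind search.

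Now fix $\eta$ and apply Theorem 1 with $z=0$ and $\alpha=(1-\eta)/(\kappa+\eta)$. We have $4M\ell_0=o(D)$ and $T=N^{\alpha-o(1)}$. So the cost exceeds $T$ on all but an $\eta+o(1)$ fraction of instances. Let $\eta$ tend to zero slowly. $\square$

**Theorem 4.** *There is a near-Ramanujan family, of degree quasi-polynomial in $\log N$, on which both exponents are attained. On almost all instances, a unidirectional admissible algorithm makes $N^{1/2+o(1)}$ expansions, and a bidirectional one makes $N^{1/3+o(1)}$. Each uses a hierarchy of $O(\log N)=2^{o(D)}$ models, none solved.*

*Proof.* Let $S=\mathbb F_2^n$. Each operator adds one of $\Delta=\lceil n^{\log n}\rceil$ random vectors, as in [20]. Every nontrivial eigenvalue is a sum of $\Delta$ independent signs. By Hoeffding's inequality, with probability tending to one all of them have absolute value at most $2\sqrt{n\Delta}$. The family is thus near-Ramanujan, with $D=\Theta(n/\log^2n)$.

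Given $r$, choose $q$ with $2(\Delta+1)^r\le2^q<4(\Delta+1)^r$. Give the root $n+1$ children, each a family by itself. Child $u$ has states $\mathbb F_2^q$ and a random linear map $\psi_u$. Its operators are the images of the base operators, at unit cost.

Fix $z\in S$ and let $j=\min(d(0,z),r+1)$. We have $d_u(0,z)<j$ only if $\psi_u$ identifies $z$ with a vector at distance less than $j$ from $0$. There are at most $(\Delta+1)^r$ such vectors, none equal to $z$, so this has probability at most $1/2$. As in a Bloom filter [21], it happens for all $n+1$ children with probability at most $2^{-n-1}$. By a union bound over $z$, the maps can be chosen so that $\hat d=\max_ud_u$ satisfies
$$\min(d(x,y),r+1)\le\hat d(x,y)\le d(x,y)\qquad\text{for all }x,y.\tag{8}$$

The algorithm first expands every abstract state. It then expands forward all base states at distance less than $r_1$ from $s$, and backward all those at distance less than $r_2$ from $t$.

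On any hierarchy, an optimal path either consists of known arcs or passes through a forward frontier state $x$ and then a backward frontier state $y$. In the second case it costs at least $g(x)+\hat d(x,y)+g'(y)$, where $g$ and $g'$ are the cheapest known costs from $s$ and to $t$. The algorithm picks a pair minimizing this sum. It tries to go from $x$ to $y$ in at most $r$ expansions, lowering $\hat d(\cdot,y)$ at each step. It stops if the best path it knows costs no more than the minimum sum. Otherwise it runs Dijkstra's algorithm. It is therefore admissible.

On our hierarchy, suppose $d(s,t)\le r_1+r_2+r$. If $d(s,t)<r_1+r_2$, an optimal path is already known. If not, the minimizing pair has $\hat d(x,y)\le r$. By (8), $\hat d$ is exact at such values, so the descent succeeds. In both cases Dijkstra's algorithm is not needed.

Since almost all instances have $d(s,t)=(1+o(1))D$, we may take $r_1=r_2=r=(\frac13+o(1))D$. For a unidirectional search take $r_2=0$ and $r_1=r=(\frac12+o(1))D$. The cost is $O(n(\Delta+1)^r)$ in each case. $\square$

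### 5.2 Rubik's Cube

The states are the colorings of an $n\times n\times n$ cube that can be reached from the solved one, with the cube held fixed in space. The operators are the $6n$ quarter turns of single slices. Let $\Gamma$ be the group they generate on sticker positions, acting on the right.

The *depth* of a slice is its distance from the nearer parallel face, so face turns have depth 0. Put $m=\lfloor n/2\rfloor-1$, and call depths $1,\dots,m$ *inner*. For odd $n$ there are also the middle slices.

The positions that lie on two inner slices fill 24 *quadrants* of size $m\times m$, four on each face. The 24 rotations of the cube permute the quadrants simply transitively. Number the positions of one quadrant by their depths $(i,j)$, and carry this numbering to the others by rotation. The 24 positions numbered $(i,j)$ form a *cluster*. A turn moves each sticker as some rotation does, so it preserves every cluster.

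Let $H$ be the alternating group on the quadrants. Let $\mathcal A=H^{m\times m}$ act on the clusters entry by entry, fixing all other positions. A *rectangle* is an array in $\mathcal A$ that equals a single element of $H$ on a set $I\times J$ and the identity elsewhere.

The next lemma is a version of the parallel moves of Demaine et al. [22]. We prove the form that we need.

**Lemma 4.** *(i) Every rectangle is realized by $O(|I|+|J|)$ turns. In particular $\mathcal A\le\Gamma$. (ii) Every left coset of $\mathcal A$ in $\Gamma$ contains a word of $O(n)$ turns.*

*Proof.* (i) Consider the slices parallel to the left and right faces. Let $\alpha$ turn those in the right half with depths in $I$. Let $\beta$ be the corresponding turn of those in the left half with depths in $J$, conjugated by a quarter turn of the top face.

The positions moved by both $\alpha$ and $\beta$ form a copy $O$ of $I\times J$ in one top quadrant, which we take as the reference quadrant. Each of $\alpha,\beta$ sends $O$ to the front or back face, to positions fixed by the other. Thus $\beta^{-1}\alpha\beta$ is $\alpha$ with each $o\in O$ renamed $o\beta$. It follows that $\alpha^{-1}\beta^{-1}\alpha\beta$ is a product of disjoint 3-cycles on the sets $\{o,o\alpha,o\beta\}$.

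This is a rectangle whose value is a 3-cycle of quadrants. One of the three is on the top face, and the other two are on faces adjacent to it. Conjugating by face turns and rotating the whole move sequence give further 3-cycles, each at cost $O(|I|+|J|)$.

Turns of the top face link all four top quadrants to one quadrant of an adjacent face. Rotations do the same for every ordered pair of adjacent faces. The supports of these 3-cycles therefore connect all 24 quadrants, so the 3-cycles generate $H$. Each element of $H$ is a product of boundedly many of them.

(ii) Let $R_0$ be the set of positions on no inner slice. Let $R_i$ be the set of positions on exactly one inner slice, of depth $i$. These sets have bounded size, and together they contain all positions outside the clusters.

For $1\le i\le m$, the *$i$-signature* of a word records three things: its permutation of $R_0\cup R_i$, the parity of its number of turns of depth $i$, and the parity of its number of face turns. This is a homomorphism onto a group of bounded order. Turns of other inner depths have trivial $i$-signature. Face and middle turns have the same signature for every $i$, under the natural identification of the sets $R_i$.

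Given a word $w$, delete its inner turns to get $w_0$. Some word $g_0$ of bounded length in the face and middle turns has the same signatures as $w_0$. The $i$-signature of $w_0^{-1}w$ lies in the normal closure of the turns of depth $i$. It is therefore the $i$-signature of a word $g_i$ of bounded length that is a product of conjugates of such turns. All other signatures of $g_i$ are trivial.

The word $g=g_0g_1\cdots g_m$ has length $O(n)$ and the same signatures as $w$. So $g^{-1}w$ fixes every position outside the clusters, and has an even number of turns of each depth $0,\dots,m$. Turns of equal depth are conjugate by rotations, up to inversion, so they have equal sign on any given cluster. Middle turns fix the clusters pointwise. Hence $g^{-1}w$ is even on every cluster, and lies in $\mathcal A$. $\square$

We now build a scrambler. It cancels functions of few clusters exactly, using partitions as in Gallager's codes [24], and damps the others by sparse noise. This division of labor is familiar from work on bounded independence plus noise [25]. The grouping of columns that saves a factor $\log n$ is from [22].

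**Lemma 5.** *For large $n$ and every integer $B$ with $2\le B\le m^{1/3}$, the Cube has a word scrambler with*
$$\ell=O\Big(\frac{n^2\log B}{B\log n}\Big),\qquad\lambda=\exp\Big(-\frac{m^2}{441B^5}\Big).$$
*The implied constant is absolute.*

*Proof.* Put $\delta=1/(21B^2)$.

*Partitions.* We claim that there are four partitions of $\{1,\dots,m\}$, each into at most $\lceil m/B\rceil$ blocks of size at most $B$, with the following property. Every nonempty set of at most $\delta m$ elements meets some block in exactly one element.

To see this, let $m'=B\lceil m/B\rceil$, and partition $\{1,\dots,m'\}$ at random into blocks of size $B$. A set of size $z$, with $2\le z\le\delta m$, that meets no block exactly once lies within $j=\lfloor z/2\rfloor$ blocks. This has probability at most
$$\binom{m'/B}{j}\Big(\frac{jB}{m'}\Big)^z\le\Big(\frac{ezB}{2m'}\Big)^{z/2}.$$
For four independent partitions, the expected number of sets of size $z$ that fail in all four is at most
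$$\Big(\frac{em'}{z}\Big)^z\Big(\frac{ezB}{2m'}\Big)^{2z}=\Big(\frac{e^3B^2z}{4m'}\Big)^z\le4^{-z}.$$
These bounds sum to less than 1, so suitable partitions exist. Restrict them to $\{1,\dots,m\}$.

*The scrambler.* Define nine independent random arrays in $\mathcal A$.

- In $W_1,\dots,W_4$, each row is constant on the blocks of the corresponding partition. The values on all blocks of all rows are independent and uniform in $H$.
- $W_5,\dots,W_8$ are defined in the same way with rows and columns exchanged.
- In $W_9$, for each row and each block of the first partition, one uniformly chosen entry gets a uniform element of $H$. The other entries are the identity.

Let $g$ be uniform over the left cosets of $\mathcal A$, represented by the words of Lemma 4(ii). The scrambler applies $gW_1\cdots W_9$.

*Length.* Put $a=\lfloor\log m/(2\log(B|H|))\rfloor$. For large $m$ we have $a\ge1$ and $a=\Omega(\log m/\log B)$. Consider one of $W_1,\dots,W_4,W_9$, and collect its column blocks into groups of at most $a$. Within a group, the rows show at most $(B|H|)^a\le\sqrt m$ patterns.

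For each group, each pattern and each element of $H$, use one rectangle. Its rows are those showing the pattern, and its columns are those where the pattern has that element. The sum of $|I|+|J|$ over all these rectangles is $O(m^2/(aB)+m^{3/2})$. The transposed arrays are handled in the same way. By Lemma 4, the total length is as stated.

*Contraction.* For each entry $e$, let $\Pi_e$ average a function on $S$ over the copy of $H$ at $e$. These are commuting orthogonal projections, and they commute with the action of $\mathcal A$. So $L^2(S)$ is the orthogonal sum of $\mathcal A$-invariant spaces $V_Z$, indexed by sets $Z$ of entries. On $V_Z$, the projection $\Pi_e$ is zero for $e\in Z$ and the identity for $e\notin Z$. In particular, entries outside $Z$ act trivially on $V_Z$.

Let $Z$ be nonempty. Suppose some row contains between 1 and $\delta m$ elements of $Z$. Then some block of that row contains exactly one element $e$ of $Z$. Averaging over the value on this block acts on $V_Z$ as $\Pi_e=0$. So averaging over one of $W_1,\dots,W_4$ annihilates $V_Z$. The same argument applies to columns, using $W_5,\dots,W_8$.

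Otherwise every row and column that meets $Z$ does so in more than $\delta m$ entries, and $|Z|>\delta^2m^2$. Averaging over $W_9$ multiplies $V_Z$ by
$$\prod_{C}\Big(1-\frac{|Z\cap C|}{|C|}\Big)\le e^{-|Z|/B}\le\lambda,$$
where $C$ ranges over the blocks of all rows.

It remains to treat a function $f\in V_\emptyset$ of mean zero. It is invariant under $\mathcal A$, so averaging it over $g$ is the same as averaging over all of $\Gamma$. By transitivity the result is zero. Averaging over $g$ increases no norm, so the whole scrambler has contraction $\lambda$. $\square$

**Theorem 5.** *For every $\varepsilon>0$ there is a $c>0$ such that the following hold for large $n$, for every admissible algorithm and every hierarchy over the Cube with no solved model.*

*(a) If it is a pattern hierarchy, every instance with $d(s,t)\ge\varepsilon n^2/\log n$ costs at least $2^{cn^2}$ expansions.*

*(b) If it has at most $2^{n^{1/4}}$ models, with arbitrary maps, then at most a $1/\log n$ fraction of all instances have both $d(s,t)\ge\varepsilon n^2/\log n$ and cost at most $2^{cn^2}$.*

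*For a suitable $\varepsilon$, the distance condition holds for every goal and all but a vanishing fraction of starts.*

*Proof.* Choose a constant $B$ so large that Lemma 5 gives $6\ell<\varepsilon n^2/\log n$. Then $\lambda=2^{-\Omega(n^2)}$, and (a) follows from Theorem 2.

For (b), use Lemma 5 again with $B=\lfloor m^{1/3}\rfloor$. This gives an $(\ell_0,\frac12)$-scrambler with $\ell_0=O(n^{5/3})$. Take $\eta=1/\log n$ and $z=0$ in Theorem 1. Then $M=O(n^{1/4}\log n)$, so $4M\ell_0=o(n^2/\log n)$ and $T=2^{\Omega(n^2)}$. Since $(3+\eta)\ell\le4\ell$, the distance threshold of Theorem 1 is below $\varepsilon n^2/\log n$.

The last claim is the counting argument of [22]. By Lemma 4(i) there are $2^{\Omega(n^2)}$ states, while at most $(6n+1)^r$ lie within distance $r$ of the goal. $\square$

## 6 Interpretation of Results

The earlier theorems [1, 2] showed that a speedup transformation is necessary if search in a simplified model is to pay. Ours identify state spaces on which merging and factoring, in any combination, can give at most a polynomial saving.

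For a hierarchy of few searched models, Corollary 1 makes the cost exponential in the spectral gap times the solution length. This exponent has the right order for the products of Section 3. There $\gamma=\Theta(1/p)$ and $D=\Theta(p\log q)$, so $\gamma D=\Theta(\log q)$, and factoring indeed solves the problem in $O(pq)$ expansions. The Cube also contains a large direct product, but it has short scramblers, and factoring cannot give a comparable saving.

On near-Ramanujan graphs the conclusion is close to Valtorta's original one. Within the limits of Theorem 3, unidirectional search of a hierarchy cannot improve on the exponent of blind bidirectional search. Neither can any search of a chain. An improvement needs both a branching hierarchy and backward expansions, and it stops at the exponent $1/3$. The algorithm that reaches $1/3$ compares two frontiers, so it saves expansions but not necessarily running time. We do not know whether $1/3$ can be reached at fixed degree.

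For the Cube, NP-completeness [23] gives conditional hardness in the worst case. Theorem 5 is unconditional and holds for almost every position, though only for search with abstractions. In part (a), the patterns and the division of costs may be chosen after the position is seen. The constant $c$ is very small, and the theorem says nothing about the $3\times3\times3$ puzzle.

Two further limits should be kept in mind. First, like the theorems of Dechter and Pearl [11], ours concern algorithms that treat the models as black boxes. An algorithm that reasons about operator descriptions, or relies on more than inequality (3), is not covered. Second, we have given a sufficient condition for factoring to fail, not a characterization. The absence of short scramblers is not shown to produce a useful hierarchy, and we do not decide the case of the X-Y heuristic discussed in [1].

In conclusion, on a problem with short scramblers, a fixed hierarchy of moderately many models cannot use search to close a large gap between its direct heuristic and the true solution cost, except at a cost of about $\lambda^{-2}$ expansions. Of the two ways forward proposed in [1], new transformations and algorithms that solve models without search, this rules out merging and factoring as instances of the first. It leaves the second open.
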